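# A Tradeoff Between Certified Robustness and Accuracy at Any Depth, and Lower Bounds for Lovász–Schrijver Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified training yields predictors whose robustness can be proved by a convex relaxation, usually at a large cost in standard error. We prove, without complexity assumptions, that this cost can be unavoidable even with infinite data and even when a small network has zero standard and robust error. Our main theorem concerns adaptive verifiers, which use each proved bound to prove further bounds. We give a task in dimension $d$ on which every predictor either has nearly chance accuracy or is certified on almost no inputs, unless the verifier has size $\exp(d^{\Omega(1)})$. The verifier may use linear and small-block semidefinite programs, with no restriction on depth or numerical precision. The same proof gives an $\exp(n^{\Omega(1)})$ lower bound on the length of general (dag-like) Lovász–Schrijver refutations, for which, to our knowledge, no superpolynomial bound was known. For one-shot semidefinite verifiers of bounded precision, we show that the size needed to escape the tradeoff is $2^{\Theta(d)}$, even at an arbitrarily small constant fraction of the true robust radius.

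## 1 Introduction

Certified defenses (Wong & Kolter, 2018; Raghunathan et al., 2018) train a network so that a convex relaxation can prove its predictions stable under all small perturbations. The guarantee is expensive. On most common vision benchmarks, certified training has higher standard error even than adversarial training (De Bartolomeis et al., 2023).

Raghunathan et al. (2020) argued that losses in accuracy should be explained in a setting where perturbations preserve the label and some predictor in the class is both robust and accurate. For linear regression, they traced the tradeoff to finite samples and removed it with unlabeled data. They left open whether unlabeled data can remove it altogether.

In their model, robustness amounts to finitely many linear constraints and is easy to check. For a network it has to be proved, which may be a second source of error. Known limits of verification do not settle whether it is. They concern a given network (Katz et al., 2017; Salman et al., 2019; Mao et al., 2024) or exact bounds for a given function (Baader et al., 2024). Training may choose any network that classifies well, and sufficiently large certifiable networks exist (Baader et al., 2020).

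We show that the need for a proof does cause a tradeoff, and that no amount of data removes it. Section 3 treats verifiers that solve a single semidefinite program. Below size $2^{\Omega(d)}$, standard and certified error must add up to nearly one, although a small network is perfectly robust and accurate (Theorem 1).

Verifiers used in practice are adaptive: bounds on one layer determine the relaxation of the next. Unrolling them into one program costs size exponential in the depth, and an analysis with any additive error can have that error multiplied at every layer. A deep network with real weights might therefore hope to escape the tradeoff. Our main result, in Section 4, rules this out (Theorem 2). Its proof constructs a pseudo-expectation that is *exactly* nonnegative on an arbitrary prescribed list of nonnegative functions, so there is no error to accumulate.

Adaptive verification has the same structure as the Lovász–Schrijver proof system, which repeatedly multiplies proved inequalities and recombines them into new ones. Lower bounds for general proofs in that system have been sought since Pudlák (1999); see also Grigoriev et al. (2002) and Oliveira & Pudlák (2019). We obtain one, even with squares and cutting planes allowed (Corollary 2).

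## 2 Setup

A task is a distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$. It is *balanced* if the two labels are equally likely. For a predictor $f:\mathbb R^d\to\mathbb R$ and perturbations $T(x)=\{x':\|x'-x\|_\infty\le\varepsilon\}$, the standard and robust errors are

$$L_{\rm std}=\Pr[yf(x)\le0],\qquad L_{\rm rob}=\Pr[\exists x'\in T(x):yf(x')\le0].$$

Each of our tasks has a predictor with $L_{\rm rob}=0$, so its perturbations are consistent with the labels.

**Verifiers.** A verifier for $f$ specifies two objects for each label $y$:

- *Features* $\phi_1,\dots,\phi_r:\mathbb R^d\to\mathbb R$. The first $2d$ are the coordinates and their negatives, and the last is $-yf$.
- A *dictionary* $V$, which maps $\mathbb R^d$ to positive semidefinite (psd) matrices.

These functions are arbitrary. They may depend on $f$ and on the task, but not on the test input. The *size* of the verifier is the larger of $r$ and the order of $V$. It has *block size* $b$ if $V$ has a fixed block diagonal form with blocks of order at most $b$. A *multiplier* is a function $x'\mapsto\operatorname{tr}(PV(x'))$ with $P\succeq0$. Block size one corresponds to linear programming.

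**Certificates.** A certificate for $(x,y)$ consists of real bounds $u_1,\dots,u_r$ and multipliers $\sigma_{jkl}$. We require $u_j=\phi_j(x)+\varepsilon$ for $j\le2d$, and $u_r<0$. The slacks $g_0=1$ and $g_j=u_j-\phi_j$ must satisfy

$$g_j=\sum_{0\le k,l<j}\sigma_{jkl}\,g_kg_l\quad\text{on }\mathbb R^d,\qquad 2d<j\le r.\tag{1}$$

By induction every $g_j$ is nonnegative on $T(x)$, so $yf>0$ there. The bounds and multipliers may depend on $x$ in any way, and we do not charge for finding them. The *certified error* $L_{\rm cert}$ is the probability that $(x,y)$ has no certificate. Thus $L_{\rm std}\le L_{\rm rob}\le L_{\rm cert}$.

## 3 Analysis of one-shot verifiers

### 3.1 A three-variable illustration

Suppose the two classes of a balanced task could be coupled so that paired inputs lie within distance $\varepsilon$. A robustly correct prediction at one end of a pair would force an error at the other, giving $L_{\rm std}+L_{\rm rob}\ge1$ (compare Bhagoji et al., 2019). No such coupling exists when a robust and accurate predictor does. A verifier, however, relies on the nonnegativity of only a limited family of functions, so a *signed* coupling may deceive it.

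For example, the equations $\omega_1\omega_2=\omega_2\omega_3=\omega_1\omega_3=-1$ have no solution in $\{\pm1\}^3$. Put mass $-1/4$ on each of the two constant assignments and $1/4$ on each of the other six. Every pair of variables then has a true probability distribution as its marginal, and that marginal satisfies the pair's equation.

Large systems of parity equations behave similarly against all squares of polynomials of small linear degree (Grigoriev, 2001; Schoenebeck, 2008). In our tasks, two close inputs with opposite labels would encode a solution of such a system. The difficulty is to extend positivity from low-degree polynomials to the verifier's arbitrary functions.

### 3.2 The size needed to escape the tradeoff

A verifier is *one-shot* if $r=2d+1$. It has *precision* $s$ if it accepts only certificates with $\sigma_{rkl}\le s|u_r|$ on $[0,1]^d$ for all $(k,l)\ne(0,0)$. Sum-of-squares certificates in the inputs and neurons are one-shot, with $V$ built from monomials.

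**Theorem 1.** *Fix $0<\varepsilon\le1/4$. There is $c>0$ such that, for infinitely many $d$, some balanced task on $[0,1]^d$ has the following properties.*

1. *A ReLU network of size $\operatorname{poly}(d)$ has zero robust error at radius $1/3$.*
2. *At radius $\varepsilon$, every predictor and every one-shot verifier of size and precision at most $2^{cd}$ satisfy*
$$L_{\rm std}+L_{\rm cert}\ge1-2^{-cd}.$$
3. *At radius $\varepsilon$, a one-shot verifier of size $2^{O(d)}$ and constant precision gives the network in part 1 zero certified error.*

The proof is in Appendix B. There is no restriction on block size. The precision condition is automatic for the common certificates that put constant multipliers $\lambda_i$ on the quadratic box constraints: such a certificate at radius $2\varepsilon$ gives one at radius $\varepsilon$ with $|u_r|\ge3\varepsilon^2\sum_i\lambda_i$.

## 4 Adaptive verifiers

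### 4.1 Bound propagation as a verifier

Consider a ReLU network of any architecture. Take as features its pre-activations and their negatives, in topological order. For each neuron $h=\max(t,0)$, place $h$, $h-t$, $1_{t\ge0}$ and $1_{t<0}$ on the diagonal of $V$. Add the constant $1$.

Once $\ell\le t\le u$ has been proved, the triangle relaxation uses $h\ge0$, $h\ge t$ and one upper constraint. If $\ell<0<u$, the slack of the upper constraint is

$$\frac{u(t-\ell)}{u-\ell}-h=\frac{-\ell}{u-\ell}\,1_{t\ge0}\,(u-t)+\frac{u}{u-\ell}\,1_{t<0}\,(t-\ell).$$

If $u\le0$, it is $-h=1_{t\ge0}(u-t)+|u|1_{t\ge0}$. If $\ell\ge0$, it is $t-h=1_{t<0}(t-\ell)+\ell\,1_{t<0}$. All three have the form (1). By linear programming duality, so does every bound deduced from these constraints and the input box.

Call the procedure that solves this linear program afresh for every neuron, and then for the output, the *recursive triangle relaxation*. On $n$ neurons it is a verifier of block size one and size at most $2d+4n+1$. It is at least as strong as interval propagation, CROWN and the method of Wong and Kolter (Salman et al., 2019). Definition (1) also permits products of bounds, additional features and psd constraints on groups of neurons.

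### 4.2 A tradeoff at any depth and precision

**Theorem 2.** *For every large $m$, some balanced task in dimension $d=\Theta(m^{37})$ has the following properties.*

1. *A ReLU network of size $\operatorname{poly}(d)$ has zero robust error at radius $1.4$.*
2. *At radius $1$, every predictor and every verifier of size at most $2^m$ and block size at most $m$ satisfy*
$$L_{\rm std}\ge\frac12-\frac1m\qquad\text{or}\qquad L_{\rm cert}\ge1-\frac1m.$$

A constant predictor has $L_{\rm std}=L_{\rm cert}=1/2$. The theorem says that any noticeable improvement in its accuracy forfeits nearly all certificates. Since it covers every predictor, it also covers the output of robust self-training with unlimited labeled and unlabeled data. Together with Section 4.1 it gives the following.

**Corollary 1.** *On this task, consider a ReLU network with at most $2^{m-3}$ neurons, of any depth and with any real weights. If its standard error is below $1/2-1/m$, the recursive triangle relaxation certifies at most a $1/m$ fraction of inputs at radius $1$.*

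Appendices C and D prove Theorem 2. Positive inputs are lists of pointers, and negative inputs are tables of bits. The pointed bits form an assignment to an unsatisfiable parity system. The proof has three parts.

**Making all functions regular at once.** A nonnegative function may have values on many scales, so discarding a remainder of small mass is unsafe. We instead reweight the positive inputs so that every function used by the verifier splits *exactly* into pieces, each of which fixes a few pointers and spreads out the rest. Any large set supports a weighting that works for one function. A convexity argument gives a weighting that works for exponentially many.

**Removing the error.** A dimension count gives a small correction to the weights after which each piece induces a polynomial of exactly bounded degree in the pointed bits. Its pseudo-expectation is then either exactly zero or positive with room to spare.

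**Following the verifier.** For each proved bound, we assign to almost every positive input a few of its pointers. Against almost every table, the bound holds whenever the bits at those pointers have positive pseudo-probability. The number of pointers does not grow from one bound to the next, so depth costs nothing.

### 4.3 Lovász–Schrijver proofs

The Lovász–Schrijver system refutes a CNF formula through polynomial inequalities of degree at most two in its $0/1$ variables (Lovász & Schrijver, 1991; Pudlák, 1999). We allow a strong version, with arbitrary real coefficients.

The axioms are the clauses written as linear inequalities, $0\le x_i\le1$, $\pm(x_i^2-x_i)\ge0$, and $\ell^2\ge0$ for affine $\ell$. One may take nonnegative combinations of lines, multiply two affine lines, and round the constant of an affine line whose other coefficients are integers. Lines may be reused freely. A refutation derives $-1\ge0$. This system contains LS, $\mathrm{LS}_+$ and cutting planes.

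**Corollary 2.** *There are unsatisfiable CNF formulas with $n$ variables and $O(n^3)$ clauses whose refutations in this system all have $2^{\Omega(n^{1/13})}$ lines.*

The proof is in Appendix D.3.

## 5 Related Work

**Explanations of the tradeoff.** Earlier accounts appeal to the absence of a robust and accurate predictor (Tsipras et al., 2019), to its absence from the model class (Nakkiran, 2019), or to finite data (Raghunathan et al., 2020). Bubeck et al. (2019) show that a robust predictor can be hard to learn. Our lower bounds apply even if the learner is handed a small robust network.

**Limits of verification.** Baader et al. (2024) and Mao et al. (2024) study which functions and networks can be bounded exactly by particular relaxations. We instead bound the size needed for nontrivial average accuracy, over all predictors.

**Semidefinite lower bounds.** Our one-shot model adapts the subspace sum-of-squares model of Lee et al. (2015). Kothari & Lin (2026) proved exponential bounds for constraint satisfaction by factoring a smoothed psd factor and controlling its high-degree Fourier part; see also arXiv:2612.35578. Lemma 2 is a version of that approach for signed graphs. Its error is additive, which is why Theorem 1 needs a precision bound and Theorem 2 needs a different method.

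**Proof complexity.** Exponential bounds are known for cutting planes (Pudlák, 1997), for a restricted form of Lovász–Schrijver cuts (Dash, 2005), and for tree-like $\mathrm{LS}_+$ (Pitassi & Segerlind, 2012). Oliveira & Pudlák (2019) related general Lovász–Schrijver proofs to circuits of monotone linear programs. Hrubeš (2020) studied the related difficulty of proving lower bounds that survive arbitrarily small slack.

We use several ideas from lifting theorems. Spread sets for the pointer gadget come from Göös et al. (2017), and their use against dag-like threshold reasoning from Garg et al. (2018) and Lovett et al. (2022). Our second task encodes the monotone XOR-SAT function of Göös et al. (2019). Our dimension count is an analytic counterpart of the rank argument of Pitassi & Robere (2018). The main new ingredient is Proposition 1, which obtains exact positivity and exact vanishing simultaneously.

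## 6 Conclusion

Requiring a convex proof of robustness can force a loss of accuracy even with consistent perturbations, a well-specified model and infinite data. Greater depth and exact arithmetic do not remove the loss.

Our tasks are constructed, and we do not claim that natural images behave like them. The results do not address randomized smoothing, or features chosen freely after seeing the test input. It remains open whether Theorem 2 extends to unrestricted block size, and whether it holds with the optimal exponent and arbitrary radius gap of Theorem 1.

## References

- Baader, Mirman, Vechev. Universal approximation with certified networks. ICLR, 2020.
- Baader, Müller, Mao, Vechev. Expressivity of ReLU-networks under convex relaxations. ICLR, 2024.
- Bhagoji, Cullina, Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- Briët, Dadush, Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program., 2015.
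- Bubeck, Lee, Price, Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
- Cohen, Lee, Musco, Musco, Peng, Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- Dash. Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. Math. Oper. Res., 2005.
- De Bartolomeis, Clarysse, Sanyal, Yang. How robust accuracy suffers from certified training with convex relaxations. arXiv:2306.06995, 2023.
- Erdős, Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.
- *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.
- Garg, Göös, Kamath, Sokolov. Monotone circuit lower bounds from resolution. STOC, 2018.
- Göös, Kamath, Robere, Sokolov. Adventures in monotone complexity and TFNP. ITCS, 2019.
- Göös, Pitassi, Watson. Query-to-communication lifting for BPP. FOCS, 2017.
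- Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci., 2001.
- Grigoriev, Hirsch, Pasechnik. Complexity of semialgebraic proofs. Moscow Math. J., 2002.
- Hrubeš. On ε-sensitive monotone computations. Comput. Complexity, 2020.
- Katz, Barrett, Dill, Julian, Kochenderfer. Reluplex. CAV, 2017.
- Kothari, Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
- Lee, Raghavendra, Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.
- Lovász, Schrijver. Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim., 1991.
- Lovett, Meka, Mertz, Pitassi, Zhang. Lifting with sunflowers. ITCS, 2022.
- Mao, Zhang, Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816, 2024.
- Marcus, Spielman, Srivastava. Interlacing families I. Ann. Math., 2015.
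- Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv, 2019.
- O'Donnell. *Analysis of Boolean Functions.* Cambridge, 2014.
- Oliveira, Pudlák. Representations of monotone Boolean functions by linear programs. ACM Trans. Comput. Theory, 2019.
- Pitassi, Robere. Lifting Nullstellensatz to monotone span programs over any field. STOC, 2018.
- Pitassi, Segerlind. Exponential lower bounds and integrality gaps for tree-like Lovász–Schrijver procedures. SIAM J. Comput., 2012.
- Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symb. Logic, 1997.
- Pudlák. On the complexity of the propositional calculus. In *Sets and Proofs*, 1999.
- Raghunathan, Steinhardt, Liang. Certified defenses against adversarial examples. ICLR, 2018.
- Raghunathan, Xie, Yang, Duchi, Liang. Understanding and mitigating the tradeoff between robustness and accuracy. ICML, 2020.
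- Salman, Yang, Zhang, Hsieh, Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.
- Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS, 2008.
- Tsipras, Santurkar, Engstrom, Turner, Madry. Robustness may be at odds with accuracy. ICLR, 2019.
- Wong, Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML, 2018.

## A Common tools

Throughout, $m$ is sufficiently large. For $\omega\in\{\pm1\}^m$ and $U\subseteq[m]$, write $\chi_U(\omega)=\prod_{i\in U}\omega_i$. Linear functionals act entrywise on matrix-valued functions.

**Fact 1** (Grigoriev, 2001; Schoenebeck, 2008). *There are constants $c_0,C_0>0$ with the following property, where $D=\lceil c_0m\rceil$. For every large $m$ there is an unsatisfiable system of $C_0m$ equations $\chi_e(\omega)=b_e$, with $|e|=3$, and a linear functional $\tilde{\mathbb E}$ on functions of $\omega$ such that*

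$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\chi_e=b_e,\qquad|\tilde{\mathbb E}\chi_U|\le1\ \text{ for all }U,\qquad\tilde{\mathbb E}q^2\ge0\ \text{ if }\deg q\le3D.$$

Here the usual pseudo-expectation is extended by zero to characters of degree above $6D$. We fix this system for the rest of the paper.

Let $C$ be an assignment to the variables in a set $I$. The function $1_C(1\pm\chi_U)$ equals half its own square. Hence

$$|\tilde{\mathbb E}[1_C\chi_U]|\le\tilde{\mathbb E}1_C\qquad\text{if }|I|+|U|\le3D.\tag{2}$$

For $|I|\le 3D$, call $C$ *dead* if $\tilde{\mathbb E}1_C=0$, and *live* if $\tilde{\mathbb E}1_C>0$. The four assignments to $e$ that violate its equation are dead, since their indicators sum to $(1-b_e\chi_e)/2$.

**Lemma 1.** *Let $\Theta\subset(0,\infty)$ be a nonempty open interval. Suppose that a Boolean circuit of polynomial size, given the bits $1[\pm x_i'>\theta]$, outputs $y$ for every $\theta\in\Theta$, every $(x,y)$ in the support and every $x'\in T(x)$. Then a ReLU network of polynomial size, with values in $[-1,1]$, equals $y$ on every such $T(x)$.*

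*Proof.* Choose $2d+1$ disjoint closed subintervals of $\Theta$ of positive length. For each, replace the thresholds by ramps across that subinterval, simulate the circuit with ReLU gates, and clip the output to $[-1,1]$. At most $d$ subintervals contain some $|x_i'|$. The other copies receive Boolean inputs and output $y$. Sum all the copies and clip again. ∎

## B Proof of Theorem 1

### B.1 The task and its robust network

Let $R=\lceil1/\varepsilon\rceil$ and $\lambda=8^{1/c_0}$, and fix an integer $\Delta\ge4\lambda^4$. There is a finite $\Delta$-regular bipartite graph $G$ of girth greater than $4R$ (Erdős & Sachs, 1963). Every $\Delta$-regular bipartite graph has edge signs $\varsigma$ whose signed adjacency matrix has norm at most $2\sqrt{\Delta-1}$ (Marcus et al., 2015). Fix such signs, and let $\mathcal V$ be the vertex set of $G$.

Put $\Omega=\mathcal V\times\{\pm1\}$, with the uniform measure. The Markov kernel $K_\pm$ moves $(v,t)$ to $(v',\pm t\varsigma(vv'))$, where $v'$ is a uniform neighbor of $v$. Both kernels preserve the uniform measure. Every matrix-valued function $F$ on $\Omega$ satisfies

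$$\mathbb E\Big\|\frac{K_+F+K_-F}{2}\Big\|_F^2+\lambda^4\,\mathbb E\Big\|\frac{K_+F-K_-F}{2}\Big\|_F^2\le\mathbb E\|F\|_F^2.\tag{3}$$

To see this, write $F(v,t)=F_0(v)+tF_1(v)$. The first term involves the neighbor average of $F_0$, so it is at most $\mathbb E\|F_0\|_F^2$. The second involves the signed neighbor average of $F_1$, so it is at most $(4\lambda^4/\Delta)\mathbb E\|F_1\|_F^2$.

For each equation $e$, let $\Gamma_e$ be the graph on $\mathcal V^e\times\{\pm1\}$ that joins $(v,t)$ to $(v',t\prod_{i\in e}\varsigma(v_iv_i'))$ whenever every $v_iv_i'$ is an edge of $G$. For $a=((v_i,t_i))_i\in\Omega^m$, define the local states

$$\xi_e^+(a)=\Big(v_e,\ b_e\prod_{i\in e}t_i\Big),\qquad\xi_e^-(a)=\Big(v_e,\ \prod_{i\in e}t_i\Big).$$

The task draws $y$ and $a$ uniformly. Its input has one coordinate for each $e$ and each vertex $\xi$ of $\Gamma_e$:

$$x^y(a)_{e,\xi}=\max\{0,\ 1-\operatorname{dist}(\xi,\xi_e^y(a))/R\}.$$

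Thus $d=\Theta(m)$, with constants depending on $\varepsilon$.

Let $K_\omega=\bigotimes_iK_{\omega_i}$. If $a'\sim K_\omega(a)$ and $\omega$ satisfies equation $e$, then $\xi_e^+(a)$ and $\xi_e^-(a')$ are adjacent. In that case,

$$|x^+(a)_{e,\xi}-x^-(a')_{e,\xi}|\le\varepsilon\quad\text{for all }\xi.\tag{4}$$

To prove part 1, perturb an input by at most $1/3$ and take any $\theta\in(1/3,2/3)$. For each $e$, choose the first vertex $(v^e,\rho_e)$ whose coordinate exceeds $\theta$. Such a vertex exists, and it lies at distance less than $R$ from the true local state. For each variable $i$ that occurs in the system, put $o_i=v_i^e$ for the first $e$ containing $i$.

A closed walk of length less than $4R$ in $G$ stays within a tree, so its edge signs multiply to $1$. The sign $\pi(v,v')$ of a walk of length less than $2R$ therefore depends only on its endpoints. For the same reason, $\pi(v_i,v_i^e)\pi(v_i^e,o_i)=\pi(v_i,o_i)$. Consequently the computable sign

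$$b_e'=\rho_e\prod_{i\in e}\pi(v_i^e,o_i)$$

equals $\prod_{i\in e}t_i\pi(v_i,o_i)$ if $y=-1$, and $b_e$ times this product if $y=+1$. The system $\chi_e=b_e'$ is thus satisfiable exactly when $y=-1$. Gaussian elimination and Lemma 1 give the network.

### B.2 A nearly positive signed coupling

For a matrix $S$ indexed by $\Omega^m\times\Omega^m$, define

$$p_S(\omega)=\mathbb E_a\,\mathbb E_{a'\sim K_\omega(a)}S(a,a'),\qquad W(S)=\tilde{\mathbb E}\,p_S.$$

On a function of only one argument, $W$ is the uniform expectation. Recall that $S$ has *psd rank* at most $n$ if $S(a,a')=\operatorname{tr}(P(a)Q(a'))$ for psd matrices of order $n$.

**Lemma 2.** *If $S$ has psd rank and entries at most $n$, then $W(S)\ge-n^32^{-m}$. If, in addition, there is an equation $e$ such that $p_S$ vanishes wherever $e$ is satisfied, then $|W(S)|\le n^32^{-m}$.*

*Proof.* The factors can be chosen with operator norms at most $\sqrt{n\max S}\le n$ (Briët et al., 2015).

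We first process one coordinate of $Q$, holding the others fixed. Put

$$R_\pm=(K_\pm Q)^{1/2},\qquad R_0=\tfrac12(R_++R_-),\qquad R_1=\tfrac12(R_+-R_-).$$

Then $K_\pm Q=M_0\pm M_1$, where $M_0=R_0^2+R_1^2$ and $M_1=R_0R_1+R_1R_0$. Since $R_0\succeq0$, we have $\|M_1\|_F^2\ge2\operatorname{tr}(R_0^2R_1^2)$. Since $R_0\succeq\pm R_1$, comparing diagonal entries in an eigenbasis of $R_1$ gives $\operatorname{tr}R_1^4\le\operatorname{tr}(R_0^2R_1^2)$. Hence both $\operatorname{tr}(M_0R_1^2)$ and $\operatorname{tr}R_1^4$ are at most $\|M_1\|_F^2$. The psd matrix

$$Z=\begin{pmatrix}R_0\\ \lambda R_1\end{pmatrix}\begin{pmatrix}R_0&\lambda R_1\end{pmatrix}$$

therefore satisfies

$$\|Z\|_F^2=\|M_0+(\lambda^2-1)R_1^2\|_F^2\le\|M_0\|_F^2+\lambda^4\|M_1\|_F^2.$$

By (3), $\mathbb E\|Z\|_F^2\le\mathbb E\|Q\|_F^2$. Also, $K_\pm Q=\sum_{i,j\in\{0,1\}}(\pm1/\lambda)^{i+j}Z_{ij}$.

Now process the next coordinate of $Z$, and continue. The last identity is linear in $Z$, so it commutes with the kernels on later coordinates. After $m$ steps we have a psd matrix $Z(a)$ of order $2^mn$ with

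$$K_\omega Q(a)=\sum_{U,U'\subseteq[m]}\lambda^{-|U|-|U'|}\chi_U(\omega)\chi_{U'}(\omega)Z_{UU'}(a),\qquad\mathbb E\|Z\|_F^2\le n^3.$$

In particular, $\mathbb E\operatorname{tr}Z\le2^{m/2}n^2$. The numbers $\mathbb E_a\operatorname{tr}(P(a)Z_{UU'}(a))$ form a psd matrix. They are thus the inner products of vectors $q_U$, and

$$p_S=\Big\|\sum_U\lambda^{-|U|}\chi_Uq_U\Big\|^2,\qquad\sum_U\|q_U\|^2\le2^{m/2}n^3.$$

Let $p_0$ be the same squared norm with the sum restricted to $|U|\le D$. For $h=1$ or $h=(1-b_e\chi_e)/2$,

$$|\tilde{\mathbb E}[h(p_S-p_0)]|\le\lambda^{-D}\Big(\sum_U\|q_U\|\Big)^2\le8^{-m}2^{3m/2}n^3\le n^32^{-m}.$$

The first claim follows from $\tilde{\mathbb E}p_0\ge0$. For the second, take $h=(1-b_e\chi_e)/2$. Then $p_S=hp_S$, and $\tilde{\mathbb E}[hp_0]=0$ by (2). ∎

### B.3 The lower and upper bounds

Take a verifier of size and precision at most $s=\lfloor2^{m/10}\rfloor$. Let $A$ be the set of $a$ for which $(x^+(a),+1)$ is certified. Let $B$ be the set of $a'$ with $f(x^-(a'))<0$.

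Evaluate the certificate of $x^+(a)$ at $x^-(a')$, divide by $|u_r|$, and extend by zero outside $A\times B$. This gives

$$1_{A\times B}+S_{00}+\sum_{(k,l)\ne(0,0)}S_{kl}\,g_kg_l=0,$$

where, on $A\times B$, $S_{00}=(\sigma_{r00}-f)/|u_r|$ and $S_{kl}=\sigma_{rkl}/|u_r|\le s$. Since $|g_k|\le2$, the identity also bounds $S_{00}$. All these matrices have psd rank and entries at most $n=4s(2d+1)^2$.

The slacks $g_k$ and $g_l$ together depend on at most six positions of $a$ and $a'$. Split $S_{kl}$ into its restrictions to at most $|\Omega|^{12}$ rectangles on which both slacks are constant. If both constants are nonnegative, use the first claim of Lemma 2. Otherwise (4) shows that the second claim applies. Hence

$$W(1_{A\times B})\le O(d^2)\,n^32^{-m}.$$

On the other hand, $1_{A\times B}=1_A+1_B-1+1_{A^c\times B^c}$. By Lemma 2,

$$W(1_{A\times B})\ge\Pr[A]+\Pr[B]-1-2^{-m}.$$

Thus $\Pr[A]+\Pr[B]\le1+2^{-m/2}$. The same argument applies to certified negative inputs and correctly classified positive inputs. Averaging the two inequalities proves part 2, for any $c$ with $cd\le m/10$.

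For part 3, let $f$ be the network from Lemma 1. For each $(x,y)$ in the support, put $u_r=-1/2$. Give the product of slacks $\varepsilon^2-(x_i'-x_i)^2$ the multiplier $31\cdot1[|x_i'-x_i|>1/3]$. The remaining term $\sigma_{r00}$ required by (1) is nonnegative, because $31(1/9-1/16)>3/2$. Place these $d+1$ functions on the diagonal of $V$ for each of the $2^{O(d)}$ support points. ∎

## C Exact pseudo-expectations

Put $N=m^{12}$ and $w=\lceil30m/\log_2N\rceil$. A *row* is a list of pointers $a\in[N]^m$. A *column* is a table $z\in\{\pm1\}^{m\times N}$. Together they determine the assignment $\omega(a,z)_i=z_{i,a_i}$. Densities refer to the uniform measures on rows and columns.

A *subcube* $c$ is the set of rows with prescribed values on a set $I(c)$. Its *width* is $|I(c)|$. There are $2^{O(m)}$ subcubes of width $O(m/\log m)$. For a column $z$, all rows in $c$ induce the same assignment on $I(c)$. We call $c$ *live* or *dead for $z$* according to that assignment.

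A set $X\subseteq c$ is *$c$-spread* if:

- $c$ has width at most $w$, and $|X|\ge N^{m-w}$;
- for every $J$ disjoint from $I(c)$, each value of $a_J$ occurs in at most an $N^{-0.9|J|}$ fraction of $X$.

**Proposition 1.** *Fix a constant $C_1$. Let $X$ be $c$-spread. Let $F_1,\dots,F_M$ be arbitrary functions from $X$ to psd matrices of order at most $m$, with $M\le2^{C_1m}$. There is a set of columns of density $m^{-\Omega(m)}$ such that, for every other column $z$ for which $c$ is live, some linear functional $\Lambda$ on $\mathbb R^X$ satisfies:*

1. *$\Lambda(1)>0$;*
2. *$\Lambda(F_t)\succeq0$ for all $t$;*
3. *$\Lambda(F_t)=0$ whenever $F_t$ is supported on a subcube of width at most $w$ that is dead for $z$.*

The proposition makes no assumption on the magnitudes of the $F_t$.

### C.1 Three lemmas

**Lemma 3.** *Let $Y$ be a set of at least $N^{m-\ell}$ rows. There is a subcube $c$ of width at most $10\ell$ such that $Z=Y\cap c$ has at least $N^{m-10\ell}$ rows and, for every $J$ disjoint from $I(c)$, each value of $a_J$ occurs in at most an $N^{-0.9|J|}$ fraction of $Z$.*

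*Proof.* Choose $c$ to maximize $|Y\cap c|\,N^{0.9|I(c)|}$. Maximality gives the last property. It also gives

$$N^{m-\ell}\le|Z|\,N^{0.9|I(c)|}\le N^{m-0.1|I(c)|},$$

which implies the other two. ∎

The next lemma is a matrix form of the leverage score reweighting of Cohen et al. (2015).

**Lemma 4.** *Let $F$ map a nonempty finite set $Z$ to psd matrices of order at most $m$. There are weights $\beta\ge0$ on $Z$, not all zero, such that*

$$\beta(a)F(a)\preceq\frac{2m}{|Z|}\sum_{a'\in Z}\beta(a')F(a')\qquad\text{for all }a\in Z.$$

*Proof.* Put $\kappa=2m/|Z|$ and fix $\tau>0$. Minimize

$$\log\det\Sigma+\kappa\sum_ax_a,\qquad\text{where }\Sigma=\tau\,\mathrm{Id}+\sum_ae^{-x_a}F(a),$$

over $x\in[0,\infty)^Z$. The objective is coercive, so it has a minimizer. There the first-order conditions say that $e^{-x_a}\operatorname{tr}(\Sigma^{-1}F(a))\le\kappa$, with equality if $x_a>0$. These quantities sum to at most $m$, so at least half of the $x_a$ are zero.

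Thus $\beta(a)=e^{-x_a}\in[0,1]$ satisfies $\sum_a\beta(a)\ge|Z|/2$ and $\beta(a)F(a)\preceq\kappa\Sigma$. Let $\tau\to0$ along a sequence on which $\beta$ converges. ∎

**Lemma 5.** *Let $Y$ be a nonempty finite set, and let $\mathcal K_1,\dots,\mathcal K_n\subseteq\mathbb R_{\ge0}^Y$ be closed convex cones. Suppose that every subset of $Y$ of size at least $|Y|/n$ supports a nonzero element of each cone. Then the cones have a common nonzero element.*

*Proof.* Choose probability vectors $p_t\in\mathcal K_t$ that minimize $\sum_t\|p_t-\bar p\|^2$, where $\bar p$ is their average. Put $h_t=p_t-\bar p$ and $\mu_t=\langle h_t,p_t\rangle$. By optimality, $\langle h_t,p\rangle\ge\mu_t$ for every probability vector $p\in\mathcal K_t$. Moreover,

$$\sum_th_t=0,\qquad\sum_t\mu_t=\sum_t\|h_t\|^2.$$

Suppose the minimum is positive. Then each $a\in Y$ has some $t$ with $h_t(a)<\mu_t$. One value of $t$ serves for at least $|Y|/n$ points. These points support a probability vector $p\in\mathcal K_t$, and $\langle h_t,p\rangle<\mu_t$, a contradiction. Hence all the $p_t$ coincide. ∎

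### C.2 Proof of Proposition 1

Add the function $F_0=1$, and extend all functions by zero outside $X$. Put $\ell=w+\log_N(2M+2)$ and $k=10\ell+1$. Then $k=O(m/\log m)$, so $w\le k\le D$.

Let $c'$ be a subcube of width at most $k$. Call a psd-valued function $H$ *$c'$-regular* if it is supported on $c'$ and, with $\bar H=\sum_aH(a)$,

$$H(a)\preceq N^{k-m}\bar H,\qquad\sum_{a:\,a_J=x}H(a)\preceq N^{-|J|/2}\bar H.\tag{5}$$

The first condition is required for all $a$. The second is required for all nonempty $J$ disjoint from $I(c')$ and all $x\in[N]^J$.

**Step 1: a common weighting.** Let $\mathcal K_t$ consist of the sums $\sum_{c'}\alpha_{c'}$ in which each $\alpha_{c'}\ge0$ is supported on $X\cap c'$ and $\alpha_{c'}F_t$ is $c'$-regular. It is a finite sum of closed convex cones inside the nonnegative orthant, so it is a closed convex cone.

Every subset of $X$ with at least $|X|/(2M+2)\ge N^{m-\ell}$ rows supports a nonzero element of $\mathcal K_t$. Indeed, Lemma 3 gives a subset $Z$ and a subcube $c'$, and Lemma 4 gives weights $\beta$ on $Z$. The function $\beta F_t$ satisfies (5), because $2m\le N^{0.4}$.

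Choose $\alpha\in\bigcap_{t=0}^M\mathcal K_t$ with support $X'$ as large as possible. Then $|X'|\ge|X|/2$. Otherwise Lemma 5 on $X\setminus X'$ would give another common element, which we could add to $\alpha$.

We now have exact decompositions

$$\alpha F_t=\sum_{c'}H_{t,c'},\qquad H_{t,c'}\text{ is }c'\text{-regular}.$$

Since $X$ is $c$-spread and $|X'|\ge|X|/2$, the function $1_{X'}$ is $c$-regular. We call $1_{X'}$ and the functions $H_{t,c'}$ the *pieces*. There are $2^{O(m)}$ of them.

Partition $X'$ into sets $X'_{c'}$ so that $H_{0,c'}>0$ on $X'_{c'}$. Let $\mathcal H$ be the span of the entries of the pieces and the indicators $1_{X'_{c'}}$. Nothing so far depends on a column.

**Step 2: exactly bounded degree.** Let $\mathcal G$ be the span of the products $hq$, where $h\in\mathcal H$ and $q$ depends on at most $m-D$ pointers. Then

$$\dim\mathcal G\le2^{O(m)}N^{m-D}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal G$ for the counting inner product on rows. For a column $z$, put $\psi_z(a)=\prod_iz_{i,a_i}$ and $\delta_z=\Pi\psi_z$. For any function $h$ on rows, define

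$$p_h(\omega)=2^m\sum_{a:\,\omega(a,z)=\omega}h(a)\big(1-\psi_z(a)\delta_z(a)\big),\qquad\Lambda_z(h)=\tilde{\mathbb E}\,p_h.$$

Since $\chi_U(\omega(a,z))=\chi_{[m]\setminus U}(\omega(a,z))\,\psi_z(a)$, the Fourier coefficients of $p_h$ are

$$\hat p_h(U)=\sum_ah(a)\,\chi_{[m]\setminus U}(\omega(a,z))\,\big(\psi_z(a)-\delta_z(a)\big).$$

If $h\in\mathcal H$ and $|U|\ge D$, this is the inner product of an element of $\mathcal G$ with an element of $\mathcal G^\perp$. So $\deg p_h<D$ for all $h\in\mathcal H$.

Suppose $h\in\mathcal H$ is supported on a subcube of width at most $k$. Let $I$ be its set of fixed positions and $C$ its assignment under $z$. Then $p_h$ is supported on $C$, and therefore

$$\Lambda_z(h)=2^{|I|}\sum_{U\cap I=\emptyset,\ |U|<D}\hat p_h(U)\,\tilde{\mathbb E}[1_C\chi_U].\tag{6}$$

By (2), $\Lambda_z(h)=0$ if the subcube is dead for $z$.

**Step 3: positivity of the pieces.** Fix a nonzero piece $H$, and let $I$ be the fixed positions of its subcube. By restricting to the range of $\bar H$ and applying a congruence, we may assume $\bar H=\mathrm{Id}$. For $U$ disjoint from $I$, put

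$$Y_U(z)=\sum_aH(a)\chi_U(\omega(a,z))=\sum_{x\in[N]^U}\Big(\sum_{a:\,a_U=x}H(a)\Big)\prod_{i\in U}z_{i,x_i}.$$

We have $Y_\emptyset=\mathrm{Id}$. For nonempty $U$, orthogonality of the monomials and (5) give

$$\mathbb E_z\|Y_U\|_F^2\le N^{-|U|/2}\operatorname{tr}\bar H\le m^{-5|U|}.$$

Hypercontractivity says that a polynomial $Y$ of degree $j$ in uniform signs satisfies $\|Y\|_{L^q}\le(q-1)^{j/2}\|Y\|_{L^2}$ for $q\ge2$ (O'Donnell, 2014, Chapter 9). By Minkowski's inequality, the same holds for matrix coefficients in Frobenius norm. With $q=m$, the $L^m$ norm of $\|Y_U\|_F$ is at most $m^{-2|U|}$. Summing over nonempty $U$ gives at most $(1+m^{-2})^m-1\le2/m$. By Markov's inequality,

$$\sum_{U\ne\emptyset,\ U\cap I=\emptyset}\|Y_U(z)\|_F\le\frac12\tag{7}$$

except with probability $(4/m)^m$.

By the first condition in (5), $\hat p_H(U)$ differs from $Y_U(z)$ in operator norm by at most

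$$\zeta(z)=N^{k-m}\sum_a|\delta_z(a)|.$$

The values $\psi_z(a)$ at different rows are orthonormal functions of $z$. Hence $\mathbb E_z\sum_a\delta_z(a)^2=\dim\mathcal G$, and Cauchy–Schwarz gives

$$\mathbb E_z\zeta\le N^{k-m}\sqrt{N^m\dim\mathcal G}\le2^{O(m)}N^{-D/2}=m^{-\Omega(m)}.$$

Discard the columns for which $2^m\zeta(z)>1/4$ or for which (7) fails for some piece. Their density is $m^{-\Omega(m)}$. For every remaining column, (2), (6) and (7) give

$$\Lambda_z(H)\succeq\tfrac14\,2^{|I|}\,\tilde{\mathbb E}[1_C]\,\bar H\succeq0\tag{8}$$

for every piece $H$, where $C$ is the assignment of its subcube.

**Step 4: the functional.** Put $\Lambda(h)=\Lambda_z(\alpha h)$. Summing (8) over the pieces of $\alpha F_t$ gives property 2. The entries of $\alpha F_t$ lie in $\mathcal H$, so Step 2 gives property 3.

Finally, $c$ is live, so $\Lambda_z(1_{X'})>0$ by (8). Thus $\Lambda_z(1_{X'_{c'}})\ne0$ for some $c'$. This $c'$ is live by Step 2. Also $H_{0,c'}\ne0$, since $X'_{c'}$ is nonempty. By (8),

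$$\Lambda(1)\ge\Lambda_z(H_{0,c'})>0.\qquad∎$$

## D Proofs of Theorem 2 and Corollary 2

### D.1 A lower bound for derivations

Let $A$ be a set of rows and $B$ a set of columns. A *line* is a function $L(a,z)=u(a)+v(z)$ on $A\times B$. A *derivation* is a sequence of lines $L_0=1,L_1,\dots,L_r$ in which each $L_j$ with $j\ge1$ is of one of three kinds.

- *Axiom.* For some equation $e$, $L_j(a,z)\ge0$ whenever $\omega(a,z)$ satisfies $e$.
- *Weakening.* For some $k<j$, $L_j(a,z)\ge0$ whenever $L_k(a,z)\ge0$.
- *Combination.* $L_j=\sum_{k,l<j}S_{kl}L_kL_l$. Each $S_{kl}$ is a sum of at most $2^m$ terms $\operatorname{tr}(P(a)Q(z))$, with $P$ and $Q$ psd of order at most $m$.

**Theorem 3.** *Suppose a derivation has $r\le2^m$ and $L_r<0$ on $A\times B$. Then $A$ has density at most $1/m$, or $B$ has density at most $2^{-m}$.*

*Proof.* Write $L_j=u_j+v_j$. We construct decreasing sets $A_j\subseteq A$ and $B_j\subseteq B$. We also partition $A_j$ into parts $A_{j,c}\subseteq c$, indexed by subcubes of width at most $w$, so that

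$$L_j(a,z)\ge0\quad\text{whenever }a\in A_{j,c},\ z\in B_j,\text{ and }c\text{ is live for }z.\tag{9}$$

Each step will remove rows of density at most $2^{-3m}$ and columns of density $m^{-\Omega(m)}$.

For $j=0$, take $A_0=A$ and $B_0=B$, with the single subcube of width zero. For an axiom, partition the rows by their pointers on $e$. Then (9) holds because violating assignments are dead. For a weakening of $L_k$, restrict the partition used for $L_k$. These cases remove nothing.

Now let $L_j$ be a combination. For each subcube $c$ such that $A_{j-1}$ has a $c$-spread subset, choose such a subset $X_c$ with

$$\eta_c=\max_{a\in X_c}u_j(a)$$

as small as possible. Keep a row $a\in A_{j-1}$ if some such $c$ contains $a$ and has $\eta_c\le u_j(a)$. Assign each kept row to one such $c$. This defines $A_j$ and its partition.

The removed rows have density less than $N^{-w/10}\le2^{-3m}$. Otherwise, by Lemma 3, they would contain a $c$-spread set for some $c$. The row of that set with the largest $u_j$ would then have been kept.

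For $k<j$ and a nonempty part $A_{k,c'}$, let $\theta_{k,c'}$ be the minimum of $u_k$ on that part. By (9), $v_k(z)+\theta_{k,c'}\ge0$ whenever $z\in B_{j-1}$ and $c'$ is live for $z$.

For each $c$, apply Proposition 1 on $X_c$ to the function $\eta_c-u_j$ and all the functions

$$F=1_{A_{k,c'}}\,1_{A_{l,c''}}\,(u_k-\theta_{k,c'})^{p}\,(u_l-\theta_{l,c''})^{q}\,P.$$

Here $k,l<j$, the exponents $p,q$ lie in $\{0,1\}$, and $P$ ranges over the row factors of $S_{kl}$. These are $2^{O(m)}$ psd-valued functions, with an absolute constant in the exponent. Obtain $B_j$ by removing the exceptional columns for all $c$. Their total density is $m^{-\Omega(m)}$.

Fix $z\in B_j$ and a subcube $c$ that indexes a nonempty part of $A_j$ and is live for $z$. Let $\Lambda$ be the resulting functional. On the part $A_{k,c'}$, write $L_k=(u_k-\theta_{k,c'})+(v_k+\theta_{k,c'})$. Expanding the combination rule in this way expresses $L_j(\cdot,z)$ on $X_c$ as a sum of terms

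$$\operatorname{tr}\big(F(\cdot)Q(z)\big)\,\big(v_k(z)+\theta_{k,c'}\big)^{1-p}\,\big(v_l(z)+\theta_{l,c''}\big)^{1-q}.$$

If $c'$ or $c''$ is dead for $z$, then $\Lambda(F)=0$. If both are live, the scalar factors are nonnegative and $\Lambda(F)\succeq0$. Hence $\Lambda(L_j(\cdot,z))\ge0$, and

$$\big(\eta_c+v_j(z)\big)\Lambda(1)=\Lambda(\eta_c-u_j)+\Lambda(L_j(\cdot,z))\ge0.$$

Since $\Lambda(1)>0$ and $u_j\ge\eta_c$ on $A_{j,c}$, this proves (9).

To finish, suppose that $A$ has density above $1/m$ and $B$ has density above $2^{-m}$. Then $A_r$ has density at least $1/m-2^{-2m}\ge N^{-0.1}$, so it is spread for the subcube of width zero. That subcube is live for every column. Also, $B_r$ has density at least $2^{-m-1}$.

Apply Proposition 1 on $A_r$ to the indicators $1_{A_{r,c}}$, and choose a nonexceptional $z\in B_r$. Since $L_r<0$, (9) shows that the subcube of every nonempty part is dead for $z$. Hence

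$$\Lambda(1)=\sum_c\Lambda(1_{A_{r,c}})=0,$$

a contradiction. ∎

### D.2 Proof of Theorem 2

Index the coordinates by pairs $(e,t)$, where $e$ is an equation and $t\in[N]^e$. Then $d=C_0mN^3=C_0m^{37}$. Positive inputs come from uniform rows, and negative inputs from uniform columns:

$$x^+(a)_{e,t}=2b_e\,1[a_e=t],\qquad x^-(z)_{e,t}=\prod_{i\in e}z_{i,t_i}.$$

**The robust network.** Let $x'$ be within $1.4$ of an input, and let $\theta\in(0.4,0.6)$. For each coordinate with $|x'_{e,t}|>\theta$, write down the equation

$$\prod_{i\in e}Z_{i,t_i}=\operatorname{sign}x'_{e,t}$$

in unknown signs $Z$. If the input was $x^-(z)$, then $Z=z$ satisfies all these equations. If it was $x^+(a)$, they include a copy of the unsatisfiable system of Fact 1 on the unknowns $Z_{i,a_i}$. Gaussian elimination and Lemma 1 prove part 1.

**The tradeoff.** If $\omega(a,z)$ satisfies $e$, then $|x^+(a)_{e,t}-x^-(z)_{e,t}|=1$ for every $t$.

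Let $A$ consist of the rows whose inputs are certified, and fix a certificate for each. Let $B$ consist of the columns whose inputs are classified correctly. Define $L_j(a,z)$ to be the slack $g_j$ from the certificate of $x^+(a)$, evaluated at $x^-(z)$.

This is a line, since the bound depends only on $a$ and the feature value only on $z$. The first $2d$ lines are axioms by the observation above. The others are combinations by (1). The last is $u_r+f(x^-(z))<0$. Theorem 3 shows that $A$ or $B$ has density at most $1/m$.

The definition of a derivation treats row and column factors alike. The same conclusion therefore holds when $A$ consists of the correctly classified rows and $B$ of the certified columns.

If $L_{\rm std}<1/2-1/m$, more than a $1/m$ fraction of each class is classified correctly. At most a $1/m$ fraction of each class can then be certified. ∎

### D.3 Proof of Corollary 2

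Use $n=2mN=2m^{13}$ Boolean variables: a pointer variable $p_{i,t}$ and a variable encoding the sign $z_{i,t}$, for each $i\in[m]$ and $t\in[N]$. Include the clause $\bigvee_tp_{i,t}$ for each $i$. For each equation $e$, each $t\in[N]^e$ and each assignment $C$ to $e$ that violates it, include the clause

$$\bigvee_{i\in e}\big(\neg p_{i,t_i}\ \vee\ [z_{i,t_i}\ne C_i]\big).$$

There are $O(m^{37})=O(n^3)$ clauses. They are unsatisfiable, since choosing one true pointer for each $i$ would give a solution of the system of Fact 1.

Suppose there is a refutation with at most $2^m$ lines. Evaluate it on all rows and columns by setting $p_{i,t}=1[a_i=t]$. Every affine inequality becomes a line $u(a)+v(z)\ge0$. The affine axioms are axioms in the sense of Appendix D.1, and rounding steps are weakenings.

Consider any other affine inequality in the refutation, and unfold the nonnegative combinations that lead to it. It becomes a nonnegative combination of earlier affine inequalities, products of two earlier affine inequalities, square axioms and the polynomials $\pm(x_i^2-x_i)$. The last of these vanish on our points. There are at most $2^m$ square axioms, and each has the form

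$$(u+v)^2=\operatorname{tr}\left[\begin{pmatrix}u^2&u\\u&1\end{pmatrix}\begin{pmatrix}1&v\\v&v^2\end{pmatrix}\right],$$

with psd factors of order two. So the inequality is a combination.

The affine inequalities thus form a derivation on all rows and all columns that ends in $-1$. This contradicts Theorem 3. Every refutation therefore has more than $2^m=2^{\Omega(n^{1/13})}$ lines. ∎
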